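\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\Sh}{\widehat{\Sigma}^{\perp}}
\newcommand{\Rs}{\mathcal{R}_s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{An Elementary Proof of the Laplacian Estimation Bound\\
for Learned Task Relationships}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask learning strategies can infer the graph that relates their tasks by
inverting the sample covariance of non-cooperative parameter estimates. Wan and
Vlaski stated that, for small stepsize $\mu$ and large parameter dimension $M$,
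the resulting Laplacian has mean-squared error $O(\mu)$. They indicated a proof
through covariance concentration and pseudo-inverse perturbation theory. We give
a short, complete proof in their Gaussian steady-state model that needs only
scalar probability. The sample covariance is inaccurate only on an exponentially
rare event, so a very crude bound on its inverse is enough. The argument lets the
noise covariance depend on the true parameters, yields their inequality with any
constant larger than one, and sharpens the rate to $O(\mu^2+1/M)$. We make
explicit the uniformity in $M$ that the statement requires, and show by examples
that neither this uniformity nor the Gaussian model can be dropped.
\end{abstract}

\noindent\textbf{Index Terms---} Multitask learning, Laplacian estimation,
Gaussian Markov random field, inverse moments.

\section{Introduction}

Agents with related but distinct tasks can cooperate by penalizing the variation
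of their models over a graph. When the graph is unknown, its Laplacian $L$ has to
be learned as well. In the strategy of Wan and Vlaski~\cite{WV25}, each of $K$
agents first runs stochastic gradient descent alone, with stepsize $\mu$. The $M$
coordinates of the resulting models are treated as samples, and $L$ is estimated
by the pseudo-inverse $\Lh$ of their projected sample covariance $\Sh$. The main
result of that paper~\cite[Theorem~2]{WV25} states that, for small $\mu$ and
large $M$,
\begin{equation}\label{eq:claim}
\E\|\Lh-L\|^2\le c_3\|L\|^2\,\E\|(\Sh)^\dagger\|^2\,\E\|\Sh-L^\dagger\|^2=O(\mu),
\end{equation}
and that the error vanishes as $M\to\infty$ and then $\mu\to0$.

The proofs are omitted in~\cite{WV25}. The route indicated there combines a lemma
based on covariance concentration with a perturbation theorem for pseudo-inverses
(see~\cite{Vershynin,Wedin} for these tools). Two further steps are needed on that
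route. A perturbation bound produces the expectation of a product, whereas
\eqref{eq:claim} contains a product of expectations. In addition, the inverse
moment $\E\|\Lh\|^2$ has to be bounded. Wishart formulas do not apply, since the
noise may be correlated across samples and its covariance may depend on the
signal.

Related results avoid this dependence. The sequel~\cite{WV26} treats a different,
decentralized estimator of a positive definite Laplacian, and its Theorem~1
assumes a noise covariance that is block diagonal across coordinates and does not
depend on the true parameters. (We compare only with its setting and hypotheses.)
For noiseless independent Gaussian samples, Sarkar, Khare and
Srivastava~\cite[Theorem~3.2]{SKS} bound the moments of the error of the inverse
sample covariance, even in growing dimension. They use operator-norm concentration
and sharp inverse moments, the latter obtained from a net on the sphere, the
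inverse chi-square law and Gamma function estimates.

Our observation is that \eqref{eq:claim} needs no sharp inverse moment. Outside an
event of probability $e^{-cM}$, the norm $\|\Lh\|$ is nearly constant, which lets
the expectation factor. On the exceptional event, any moment bound of size
$e^{o(M)}$ will do, and such a bound follows from the boundedness of the scalar
normal density. The proof therefore uses no matrix concentration inequality, net,
Wishart law or pseudo-inverse perturbation theorem. Apart from elementary
inequalities, it invokes only the scalar Chernoff bound and the scalar central
limit theorem.

The individual devices are classical. Splitting off a rare event is standard.
Lemma~\ref{lem:smooth} is a crude form of the smoothed analysis bounds
in~\cite{SST,BC}. Its proof uses conditioning on all rows but one, as in Sankar,
Spielman and Teng~\cite{SST}, and a weak form of the negative second moment
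identity of Tao and Vu~\cite{TV}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\dagger$ for the pseudo-inverse. For a random matrix $Z$, let
$|Z|_p=(\E\|Z\|^p)^{1/p}$. Expectations run over both the true parameters and
their estimates. The graph is fixed. Every $o(\cdot)$ refers to $M\to\infty$ and
is \emph{uniform in $\mu$}.

\section{Gaussian Markov Random Field}

Let $L$ be the Laplacian of a connected, undirected, weighted graph on $K\ge2$
agents. Agent $k$ has a cost $J_k$ with minimizer $w_k^o\in\R^M$.

\begin{assumption}[GMRF model]\label{as:gmrf}
The vector $w^o=\col\{w_1^o,\dots,w_K^o\}$ has law
$\mathcal N(0,L^\dagger\otimes I_M)$.
\end{assumption}

Put $n=K-1$ and $\tau=\tr(L^\dagger)$. By connectedness, $L=V\Lambda V^\top$,
where $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with
$\|L\|=\lambda_1\ge\dots\ge\lambda_n>0$, and $V\in\R^{K\times n}$ satisfies
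\[
V^\top V=I_n,\qquad VV^\top=Q\triangleq I_K-\tfrac1K\mathbf 1\mathbf 1^\top .
\]

\section{Laplacian Estimation}

Each agent runs the non-cooperative recursion
\begin{equation}\label{eq:sgd}
w_{k,i}=w_{k,i-1}-\mu\bigl(\nabla J_k(w_{k,i-1})+s_{k,i}\bigr),
\end{equation}
where $s_{k,i}$ is the gradient noise. Let $w=\col\{w_1,\dots,w_K\}$ collect the
steady-state estimates, and let $W,W^o\in\R^{K\times M}$ have rows $w_k^\top$ and
$(w_k^o)^\top$. In matrix form, the estimator of~\cite{WV25} is
\[
\Sh=\tfrac1M\,QWW^\top Q,\qquad \Lh=(\Sh)^\dagger .
\]
We remove the null space at the outset by passing to the $n\times M$ matrices
\[
X=M^{-1/2}V^\top W^o,\qquad Y=M^{-1/2}V^\top W,\qquad N=Y-X.
\]
The columns of $\sqrt M X$ are independent $\mathcal N(0,\Lambda^{-1})$ vectors.
Moreover, $\Lh=V(YY^\top)^\dagger V^\top$ and $\|\Sh-L^\dagger\|=\|\Delta\|$,
where
\begin{equation}\label{eq:delta}
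\Delta\triangleq YY^\top-\Lambda^{-1}
=(XX^\top-\Lambda^{-1})+(XN^\top+NX^\top)+NN^\top .
\end{equation}

\section{Estimation Quality Analysis}

We first recall the remaining hypotheses of~\cite{WV25}, which are imposed for
each realization of $w^o$.

\begin{assumption}[Cost functions]\label{as:cost}
Each $J_k$ has a Lipschitz Hessian with $\nu I\le\nabla^2J_k\le\delta I$, where
$0<\nu\le\delta<\infty$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Given the past, with current network iterate $z$, the noise
$s_i=\col\{s_{k,i}\}$ has mean zero, and $\|s_i\|^4$ has mean at most
$\beta^4\|z-w^o\|^4+\sigma_s^4$.\footnote{The exponent on $\|z-w^o\|$
follows~\cite{WV26}. It plays no role below.} Its covariance satisfies
$\|\mathcal R_{s,i}(z)-\mathcal R_{s,i}(w^o)\|\le k_s\|z-w^o\|^{\gamma_s}$ with
$0<\gamma_s\le4$, and $\Rs\triangleq\lim_{i\to\infty}\mathcal R_{s,i}(w^o)>0$.
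\end{assumption}

The error analysis of~\cite{WV25} is carried out in the Gaussian steady-state
approximation recalled in its Theorem~1 (see also~\cite{ZS}). It also lets
$M\to\infty$ without specifying how the problem varies with $M$. We make both
points explicit.

\begin{assumption}[Steady-state model]\label{as:model}
1) Given $w^o$, the estimate $w$ has law $\mathcal N(w^o,\Pi)$, where $\Pi\ge0$
solves
\begin{equation}\label{eq:lyap}
\Pi=U\Pi U+\mu^2\Rs,\qquad U=I-\mu\diag\{\nabla^2J_k(w_k^o)\}.
\end{equation}
2) The constants $\nu,\delta$ do not depend on $M$ and, for some constant $\rho$,
\begin{equation}\label{eq:uniform}
\|\Rs\|\le\rho,\qquad \E\|\Rs^{-1}\|^{12}\le e^{o(M)} .
\end{equation}
\end{assumption}

The first bound in \eqref{eq:uniform} follows from Assumption~\ref{as:noise}, with
$\rho=\sigma_s^2$, when $\sigma_s$ does not depend on $M$. The second is a
quantitative form of $\Rs>0$ that is not written in~\cite{WV25}. It holds whenever
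$\Rs\ge rI$ with $r$ constant or polynomially small in $M$. Both bounds hold in
the regression model of~\cite{WV25}, where
$\Rs=\diag\{\sigma_{u,k}^2\sigma_{v,k}^2I_M\}$. Section~\ref{sec:examples} shows
that \eqref{eq:claim} is false without part~1), and also without the second bound.
No block structure is imposed on $\Pi$, and it may depend on $w^o$.

From now on, $0<\mu\le1/\delta$. Then $(1-2\mu\delta)I\le U^2\le(1-\mu\nu)I$, so
\eqref{eq:lyap} gives
\[
\|\Pi\|\le(1-\mu\nu)\|\Pi\|+\mu^2\rho,\qquad
\lambda_{\min}(\Pi)\ge(1-2\mu\delta)\lambda_{\min}(\Pi)+\mu^2/\|\Rs^{-1}\| .
\]
The stacked rows of $N$ form the vector $M^{-1/2}(V\otimes I_M)^\top(w-w^o)$, and
$V\otimes I_M$ has orthonormal columns. Given $w^o$, this vector is therefore
centered Gaussian, with a covariance $C$ that satisfies
\begin{equation}\label{eq:C}
\frac{\mu}{2\delta M\|\Rs^{-1}\|}\,I\le C\le\frac bM\,I,
\qquad b\triangleq\frac{\rho\mu}{\nu}.
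\end{equation}
Writing it as $C^{1/2}g$ with $g\sim\mathcal N(0,I_{nM})$, we obtain
\begin{equation}\label{eq:N}
\|N\|^2\le\|N\|_F^2\le b\,\|g\|^2/M .
\end{equation}

\begin{lemma}[Covariance estimation error]\label{lem:cov}
Under Assumptions~\ref{as:gmrf}--\ref{as:model}, for every $t>0$ there are
$\mu_0,c,M_1>0$ such that, for all $\mu\le\mu_0$ and $M\ge M_1$,
\begin{equation}\label{eq:cov}
\frac1{5M\|L\|^2}\le\E\|\Delta\|^2\le9\Bigl(\frac{\tau}{\sqrt M}+nb\Bigr)^2,
\qquad \Prob(\|\Delta\|>t)\le e^{-cM}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bound.} The $(j,k)$ entry of $XX^\top-\Lambda^{-1}$ is centered with
variance at most $2/(M\lambda_j\lambda_k)$. By \eqref{eq:C} and conditioning on
$w^o$, the $(j,k)$ entry of $XN^\top$ has second moment at most $b/(M\lambda_j)$.
By \eqref{eq:N} and $\E\|g\|^4\le3(nM)^2$, we have $\E\|N\|^4\le3n^2b^2$. Bounding
the first two terms of \eqref{eq:delta} in Frobenius norm and using
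$2\sqrt{nb\tau/M}\le nb+\tau/M$ gives
\[
|\Delta|_2\le\tau\sqrt{2/M}+2\sqrt{nb\tau/M}+\sqrt3\,nb
\le3\bigl(\tau/\sqrt M+nb\bigr).
\]

\emph{Lower bound.} Given $w^o$, the middle term of \eqref{eq:delta} has mean
zero, and $NN^\top\ge0$. Hence
\[
\E[\Delta_{11}\mid w^o]\ge(XX^\top)_{11}-1/\lambda_1=(\chi/M-1)/\|L\|,
\]
where $\chi$ is chi-square with $M$ degrees of freedom. By the central limit
theorem, $\Prob(\chi\ge M+\sqrt M)$ tends to $\Prob(\mathcal N(0,2)\ge1)>1/5$. Now
use $\E\|\Delta\|^2\ge\E\bigl[(\E[\Delta_{11}\mid w^o])^2\bigr]$.

\emph{Tail.} Chernoff's bound states that an average of $M$ independent copies of
a fixed scalar variable, whose moment generating function is finite near zero,
deviates from its mean by a fixed amount with probability exponentially small in
$M$. It applies to $\|g\|^2/M$ and to each of the $n^2$ entries of $XX^\top$, and
the laws of these variables do not involve $\mu$. So for large $M$, with
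probability at least $1-e^{-cM}$, we have $\|XX^\top-\Lambda^{-1}\|\le t/2$ and
$\|g\|^2\le2nM$. On this event $\|X\|^2\le\tau+t$ and $\|N\|^2\le2nb$, so
\[
\|\Delta\|\le t/2+2\sqrt{2nb(\tau+t)}+2nb .
\]
This is at most $t$ for small $\mu$.
\end{proof}

To control $\Lh$ on the rare event $\|\Delta\|>t$, we use the following estimate.
It is far from sharp, but it holds for any mean.

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $M\ge n+24$, and let the entries of $Z\in\R^{n\times M}$ be jointly Gaussian
with covariance at least $aI$, where $a>0$. Then $Z$ has rank $n$ almost surely,
and $\E\|Z^\dagger\|^{24}\le(2n/a)^{12}$.
\end{lemma}

\begin{proof}
In law, $Z=Z'+\sqrt a\,G$, where $G$ has independent standard normal entries and
is independent of $Z'$. Let $d_k$ be the distance from row $k$ of $Z$ to the span
of the other rows. Condition on $Z'$ and the other rows of $G$, and choose $25$
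orthonormal vectors orthogonal to that span. The components of row $k$ along them
are independent normal variables of variance $a$, each at most $d_k$ in absolute
value. Each lies in $[-t\sqrt a,t\sqrt a]$ with probability at most
$2t/\sqrt{2\pi}\le t$. Thus $\Prob(d_k\le t\sqrt a)\le t^{25}$, so $d_k>0$ almost
surely and
\[
\E(\sqrt a/d_k)^{24}\le1+\int_1^\infty x^{-25/24}\,dx=25\le2^{12}.
\]
For every $v\in\R^n$ we have $|v_k|\le\|Z^\top v\|/d_k$. Squaring and summing over
$k$ shows that $Z$ has rank $n$ and $\|Z^\dagger\|^2\le\sum_kd_k^{-2}$.
Minkowski's inequality with exponent $12$ finishes the proof.
\end{proof}

Applied to the noise alone, this bound deteriorates as $\mu\to0$. Applying it to
the prior as well makes the stepsize cancel.

\begin{lemma}[Crude inverse moment]\label{lem:inv}
Under Assumptions~\ref{as:gmrf}--\ref{as:model} and for $M\ge n+24$, the matrix
$YY^\top$ is almost surely invertible, and $\E\|\Lh\|^4\le e^{o(M)}$ uniformly in
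$\mu$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:smooth} to $X$ with $a=1/(M\|L\|)$, and to $Y$ given $w^o$
with the lower bound in \eqref{eq:C}. Both matrices have rank $n$. Together with
\eqref{eq:uniform} and \eqref{eq:N}, this gives
\[
|X^\dagger|_{24}^2\le2nM\|L\|,\qquad
|Y^\dagger|_{24}^2\le\frac{4n\delta M}{\mu}\,|\Rs^{-1}|_{12}
\le\frac{e^{o(M)}}{\mu},\qquad
|N|_{24}^2\le nb\,|g_1^2|_{12}=O(\mu).
\]
The smallest singular values obey $\sigma_n(X)\le\sigma_n(Y)+\|N\|$. Dividing by
$\sigma_n(X)\sigma_n(Y)$ yields
\[
\|Y^\dagger\|\le\|X^\dagger\|\bigl(1+\|N\|\,\|Y^\dagger\|\bigr).
\]
By H\"older's inequality,
$|Y^\dagger|_8\le|X^\dagger|_{24}\bigl(1+|N|_{24}|Y^\dagger|_{24}\bigr)
\le e^{o(M)}$. Finally, $\|\Lh\|^4=\|Y^\dagger\|^8$.
\end{proof}

\begin{theorem}[Laplacian estimation error]\label{thm:main}
Under Assumptions~\ref{as:gmrf}--\ref{as:model}, for every $c_3>1$ there are
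$\mu_0,M_0>0$ such that, for all $\mu\le\mu_0$ and $M\ge M_0$,
\begin{align}
\E\|\Lh-L\|^2
&\le c_3\|L\|^2\,\E\|(\Sh)^\dagger\|^2\,\E\|\Sh-L^\dagger\|^2\label{eq:main1}\\
&\le9c_3^2\|L\|^4\Bigl(\frac{\tr(L^\dagger)}{\sqrt M}
+\frac{K\rho}{\nu}\,\mu\Bigr)^2.\label{eq:main2}
\end{align}
In particular, both sides of \eqref{eq:main1} are $O(\mu)$ as soon as
$1/M=O(\mu)$, and
\begin{equation}\label{eq:limit}
\lim_{\mu\to0}\ \limsup_{M\to\infty}\ \E\|\Lh-L\|^2=0 .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2/(1-\varepsilon)^2<c_3$. Take
$\mu_0$ and $c$ from Lemma~\ref{lem:cov} with $t=\varepsilon/\|L\|$, and let
$\mathcal G$ be the event $\|\Delta\|\le t$. The identity
$(YY^\top)^{-1}-\Lambda=-(YY^\top)^{-1}\Delta\Lambda$ gives
\begin{equation}\label{eq:res}
\|\Lh-L\|\le\|\Lh\|\,\|\Delta\|\,\|L\| .
\end{equation}
On $\mathcal G$ the right side is at most $\varepsilon\|\Lh\|$, so the triangle
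inequality gives
\begin{equation}\label{eq:good}
\|L\|/(1+\varepsilon)\le\|\Lh\|\le\|L\|/(1-\varepsilon)
\qquad\text{on }\mathcal G .
\end{equation}
Off $\mathcal G$, the Cauchy--Schwarz inequality and Lemmas~\ref{lem:cov}
and~\ref{lem:inv} give
\begin{equation}\label{eq:bad}
\E\bigl[(\|\Lh\|+\|L\|)^2\,1_{\mathcal G^c}\bigr]\le e^{o(M)}e^{-cM/2}=o(1/M).
\end{equation}
By the lower bound in \eqref{eq:cov}, this is $o(1)\,\E\|\Delta\|^2$. Combining
\eqref{eq:res}--\eqref{eq:bad}, we obtain
\[
\frac{\E\|\Lh-L\|^2}{\|L\|^4\,\E\|\Delta\|^2}\le\frac1{(1-\varepsilon)^2}+o(1),
\qquad
\frac1{(1+\varepsilon)^2}-o(1)\le\frac{\E\|\Lh\|^2}{\|L\|^2}
\le\frac1{(1-\varepsilon)^2}+o(1).
\]
For large $M$, the first ratio is at most $c_3$ times the second, which is
\eqref{eq:main1}. The second ratio is at most $c_3$, so the upper bound in
\eqref{eq:cov} gives \eqref{eq:main2}. The remaining claims follow from
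\eqref{eq:main2}.
\end{proof}

The theorem contains each assertion of~\cite[Theorem~2]{WV25}, and the threshold
$M_0$ does not depend on $\mu$. The condition $1/M=O(\mu)$ loses nothing, because
the proof shows that the right side of \eqref{eq:main1} is at least a constant
times $1/M$. We use an upper limit in \eqref{eq:limit} since the hypotheses do not
tie together the problems for different $M$. If $\Pi$ does not depend on $w^o$,
the proof is shorter still. In that case $Y$ is itself Gaussian with covariance at
least $I/(M\|L\|)$, so Lemma~\ref{lem:inv} is immediate from
Lemma~\ref{lem:smooth} and the second bound in \eqref{eq:uniform} is not needed.

As in~\cite{WV25}, the graph enters the bound through $\|L\|$ and
$\tr(L^\dagger)$. We do not optimize the dependence on $K$, on which
\eqref{eq:claim} makes no claim. Our sampling term $\tau^2/M$ can exceed the term
$K\|L^\dagger\|^2/M$ of the auxiliary Lemma~1 in~\cite{WV25} by a factor of up to
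$K$.

\section{Examples}\label{sec:examples}

The following examples are not used in the proof. They test its conclusion and the
two parts of Assumption~\ref{as:model}. In all of them,
$J_k(z)=\frac12\|z-w_k^o\|^2$, so that \eqref{eq:lyap} gives $\Pi=\alpha\Rs$ with
$\alpha=\mu/(2-\mu)$.

\medskip\noindent\textbf{The rate and the constant.}
Let $\Rs=I$ and fix $\mu\le\mu_0$. As $M\to\infty$, $YY^\top$ tends to
$\Lambda^{-1}+\alpha I$ in mean square. By \eqref{eq:good} and \eqref{eq:bad}, we
may pass to the limit in the moments of $\Lh$ as well:
\[
\E\|\Delta\|^2\to\alpha^2,\qquad
\E\|\Lh\|^2\to\frac{\|L\|^2}{(1+\alpha\|L\|)^2},\qquad
\E\|\Lh-L\|^2\to\frac{\alpha^2\|L\|^4}{(1+\alpha\|L\|)^2}.
\]
Hence the order $\mu^2$ is attained, and no $c_3<1$ is possible.

\medskip\noindent\textbf{The Gaussian model cannot be dropped.}
Inverse moments can be infinite for non-Gaussian samples
(compare~\cite[Proposition~4.1]{SKS}), and this can happen for the exact iterates
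of \eqref{eq:sgd}. Take $K=2$, so that $\|\Lh\|=2M/\|w_1-w_2\|^2$ whenever
$w_1\ne w_2$. At each step, each agent independently tosses a fair coin. On heads
it draws $s_{k,i}\sim\mathcal N(0,I_M/M)$, and on tails it sets
\[
s_{k,i}=\frac{\xi\,w_{k,i-1}+\zeta\,w_k^o}{1+\|w_{k,i-1}\|+\|w_k^o\|},
\]
with fresh independent standard normal variables $\xi,\zeta$. The vectors
multiplying $\xi$ and $\zeta$ have norm at most one and are $2$-Lipschitz in
$w_{k,i-1}$. So Assumption~\ref{as:noise} holds with $\beta=0$, $\gamma_s=1$ and
absolute constants $\sigma_s,k_s$. Also $I/(2M)\le\Rs\le I$, so
\eqref{eq:uniform} holds.

Condition on the past and on two tails at time $i$. Then $w_{1,i}-w_{2,i}$ is a
combination of $w_{1,i-1},w_1^o,w_{2,i-1},w_2^o$ with independent nondegenerate
normal coefficients. It has a positive continuous density on the span of these
vectors, whose dimension is between one and four. In these dimensions
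$\|x\|^{-4}$ is not integrable at the origin. The estimator built from the exact
iterates therefore has $\E\|\Lh-L\|^2=\infty$ for every $\mu$, $M$ and $i\ge1$.

\medskip\noindent\textbf{Positivity of $\Rs$ must be quantified.}
Return to the Gaussian model with $K=2$, where $w_2^o=-w_1^o$. Let
$u=w_1^o/\|w_1^o\|$, and take Gaussian gradient noise with covariance
$\Rs=I_2\otimes(uu^\top+\theta I_M)$, where $0<\theta\le1/M$.
Assumptions~\ref{as:gmrf}--\ref{as:noise} hold with absolute constants, and
$\|\Rs\|\le2$. In law,
\[
w_1-w_2=\bigl(2\|w_1^o\|+\sqrt{2\alpha}\,\xi\bigr)u+\sqrt{2\alpha\theta}\,h,
\]
where $\xi\in\R$ and $h\in\R^M$ are standard normal and $\xi,h,w^o$ are
independent. At $\theta=0$ this gives $\E\|w_1-w_2\|^{-4}=\infty$, so by Fatou's
lemma $\E\|\Lh-L\|^2\to\infty$ as $\theta\to0$. Choose $\theta=\theta_M$ so small
that the error exceeds $M$ for every $\mu\in\{1,\frac12,\dots,\frac1M\}$. For each
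stepsize $\mu=1/j$ the error then diverges as $M\to\infty$, and both
\eqref{eq:claim} and \eqref{eq:limit} fail.

\section{Conclusion}

The Laplacian estimation theorem of Wan and Vlaski follows from second-moment
estimates, a scalar Chernoff bound and a crude inverse moment. The argument allows
correlated, parameter-dependent noise and gives any constant $c_3>1$. It also
shows that the limiting mean-squared error is $O(\mu^2)$, an order that is
attained. The examples confirm that the theorem has to be read in its Gaussian
steady-state model, with some control of $\Rs^{-1}$ as the dimension grows.

\end{document}
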